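\documentclass[a4paper,12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Entropy and counting in mean shift detection]
{On the limits of entropy and counting in Gaussian mean shift detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Abdalla, Paouris and Vershynin studied the detection of a Gaussian mean
shift with direction in a set $T\subset S^{n-1}$ through a correlation
functional $\kappa(T)$. They bounded it using covering numbers, asked for
a geometric characterization, and analyzed a count test in an orthonormal
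family. We determine how far these two tools can be taken.

For every $T$, we characterize $\kappa(T)$ up to a factor
$O(\log(e/\kappa(T)))$ by the packing numbers of the pieces of a finite
cover of $T$. One piece suffices for transitive sets. The logarithm is
necessary, as two transitive sets with identical packing numbers show.

We also prove that, for the worst set of at most $M$ directions in $\R^n$,
the count test in the best orthonormal family needs a radius of order
$\min\{n^{1/4},(M\log M)^{1/6}\}$, and so does the best additive test.
Unrestricted tests need only $O(\sqrt{\log M})$. Unions of mutually
unbiased bases attain this order.
\end{abstract}
\maketitle

\section{Introduction}
Two devices recur in high-dimensional signal detection. One measures the
set of alternatives by its metric entropy. The other chooses a convenient
basis and looks for unusual coordinates. This note asks: {\em how much
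does each device lose on an arbitrary set of alternatives?}

Let $T\subset S^{n-1}$ be nonempty. We observe $X$ and test
\[
H_0: X\sim\mathcal N(0,I_n)\qquad\text{against}\qquad
H_a: X\sim\mathcal N(-rt,I_n)\ \text{ for some } t\in T.
\]
A test {\em succeeds at radius $r$} if both error probabilities are at
most $0.1$ for every $t\in T$. The critical radius $r(T)$ is the infimum
of the radii at which some test succeeds. Abdalla, Paouris and Vershynin
\cite{APV} introduced the functional
\[
\kappa(T)=\inf_\mu\kappa_\mu,\qquad
\kappa_\mu=\sup_{p\ge1}\Big(\frac{\E|\ip t{t'}|^p}{p!}\Big)^{1/p},
\]
where $\mu$ is a probability measure on $T$ and $t,t'$ are independent
with law $\mu$. They proved $r(T)\gtrsim\kappa(T)^{-1/2}$, and the reverse
bound for a class of {\em regular} sets. Zheng and Wang
\cite[Corollary 3]{ZW} have since shown that, for every $T$,
\begin{equation}\label{eq:ZW}
(2\kappa(T))^{-1/2}\le r(T)\le 8\kappa(T)^{-1/2}.
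\end{equation}
This leaves two problems, which we now describe. Throughout, $C$ and the
constants implied by $\lesssim$ and $\asymp$ are absolute.

\subsection{The geometric problem}
Let $N(T,\varepsilon)$ be the least number of closed balls of radius
$\varepsilon$, with arbitrary centers, that cover $T$. By
\cite[Proposition 2.4]{APV},
\begin{equation}\label{eq:cover}
\kappa(T)\gtrsim\sup_{0<\varepsilon<\sqrt2}
\frac{2-\varepsilon^2}{1+\log N(T,\varepsilon/2)}.
\end{equation}
For the sphere this gives $1/n$, whereas $\kappa\asymp1/\sqrt n$. Finding
a geometric characterization of $\kappa(T)$ is posed as a problem in
\cite{APV}.

We use packings instead. For $0<\rho\le1$, let $A(T,\rho)$ be the supremum
of the sizes of subsets of $T$ whose distinct points have inner products
less than $\rho$. We call such subsets {\em $\rho$-codes}. Thus
$A(T,\rho)$ is the packing number at distance $\sqrt{2-2\rho}$. Set
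\[
h_1(T)=\inf_{0<\rho\le1}\frac{\log(2A(T,\rho))}{\rho},\qquad
h(T)=\inf\ \max_j\frac{\log(2jA(T_j,\rho_j))}{\rho_j}.
\]
The second infimum runs over finite covers $T=T_1\cup\dots\cup T_J$ by
nonempty sets and over scales $\rho_j\in(0,1]$. Clearly $h(T)\le h_1(T)$.

A cover witnesses that $T$ is small, and a sequence can witness that it is
large. Let $\vartheta(T)$ be the infimum of the $a>0$ for which there are
points $x_1,x_2,\ldots\in T$, with repetitions allowed, such that
\begin{equation}\label{eq:seq}
\ip{x_i}{x_{i'}}\le a\log(1+|i-i'|)\qquad\text{for all } i\ne i'.
\end{equation}

\subsection{The coordinate testing problem}
Let $V=\{v_1,\dots,v_N\}\subset\R^n$ be an orthonormal family. We consider
two classes of tests.
\begin{itemize}
\item A {\em histogram test} is a test that is a symmetric function of
$|\ip X{v_1}|,\dots,|\ip X{v_N}|$. Examples are the multiscale count test
of \cite{APV}, the chi-square and maximum tests, and two-sided higher
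criticism \cite{DJ}.
\item An {\em additive test} rejects when $\sum_jf_j(\ip X{v_j})\ge\tau$,
where the $f_j:\R\to\R$ are arbitrary Borel functions. Examples are
quadratic tests and likelihood ratio tests against product priors, the
main tool of \cite{IS}.
\end{itemize}
Let $r_{\rm hist}(T)$ and $r_{\rm add}(T)$ be the critical radii for these
classes. The family $V$ and the test may both depend on $T$ and $r$.

If $T$ is $C_r$-regular in the sense of \cite[Definition 4.3]{APV}, then
the count test succeeds at radius $C_r/\sqrt{\kappa(T)}$. We ask how large
$C_r$ must sometimes be, and whether another test from these classes can
do better.

\subsection{Main results}
Call $T$ {\em transitive} if the orthogonal maps that preserve it act
transitively on it.

\begin{theorem}\label{thm:codes}
For every nonempty $T\subset S^{n-1}$,
\[
\frac1{2h(T)}\ \le\ \vartheta(T)\ \le\ 14\,\kappa(T)\ \le\
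C\,\frac{\log(e/\kappa(T))}{h(T)}.
\]
If $T$ is transitive, the same holds with $h_1(T)$ in place of $h(T)$.
\end{theorem}

Since $\E\ip t{t'}^2=\|\E\,tt^{\mathsf T}\|_F^2\ge1/n$, we always have
\begin{equation}\label{eq:range}
(2n)^{-1/2}\le\kappa(T)\le1.
\end{equation}
Together with \eqref{eq:ZW}, Theorem~\ref{thm:codes} therefore gives
\[
\sqrt{h(T)/\log(en)}\ \lesssim\ r(T)\ \lesssim\ \sqrt{h(T)}.
\]
It also contains \eqref{eq:cover}, because
$A(T,1-\varepsilon^2/2)\le N(T,\varepsilon/2)$. For the sphere, the
packing bound is within a logarithm of the truth.

The next result shows that the logarithm is needed, that the cover is
needed, and that covering numbers cannot replace packing numbers. Here
$w$ denotes the Gaussian width.

\begin{theorem}\label{thm:examples}
Let $q$ be a prime and $m\ge2$ an integer. In suitable dimensions there
exist:
\begin{enumerate}
\item[(a)] transitive sets $T,T'$ with $A(T,\rho)=A(T',\rho)$ for all
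$\rho$ and $h(T)\asymp h(T')\asymp q\log q$, but with $\kappa(T)\asymp1/q$
and $\kappa(T')\asymp1/(q\log q)$;
\item[(b)] a set $T$ with $\kappa(T)\gtrsim1/m$ and $h_1(T)\gtrsim m^2$;
\item[(c)] sets $T,T'$ with $w(T)\asymp w(T')$ and
$\log N(T,\varepsilon)\asymp\log N(T',\varepsilon)$ for all
$\varepsilon>0$, but with $\kappa(T)\asymp1/\sqrt m$ and
$\kappa(T')\asymp1/m$.
\end{enumerate}
\end{theorem}

For coordinate tests we find the worst case up to an absolute constant.

\begin{theorem}\label{thm:count}
For all $n\ge1$ and $M\ge2$,
\[
\sup_T r_{\rm hist}(T)\ \asymp\ \sup_T r_{\rm add}(T)\ \asymp\
\min\big\{n^{1/4},\,(M\log M)^{1/6}\big\},
\]
where $T$ ranges over the nonempty subsets of $S^{n-1}$ with at most $M$
points. The multiscale count test of \cite{APV}, in a suitable orthonormal
family, attains the upper bound.
\end{theorem}

By comparison, thresholding $\max_{t\in T}|\ip Xt|$ gives
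$r(T)\lesssim\sqrt{\log M}$. When $n\ge4$ is a power of $4$, our example
is a union of $\lceil\sqrt n/\log n\rceil$ mutually unbiased bases. It has
$r(T)\lesssim\sqrt{\log n}$, yet every histogram or additive test needs a
radius of order $n^{1/4}$, as if $T$ were the whole sphere. In particular,
it is $C_r$-regular only for $C_r\gtrsim n^{1/4}/\sqrt{\log n}$.

\subsection{Related literature}
The closest works are \cite{APV} and \cite{ZW}. The latter settles the
relation between $r(T)$ and $\kappa(T)$ with a likelihood test obtained by
optimizing over priors. We use that result only to translate bounds on
$\kappa(T)$ into bounds on $r(T)$. The idea of certifying that $\kappa$ is
large by one linear functional on moment tensors appears in
\cite[Section 3.2]{ZW}. Here we turn such a functional into a cover with
small packing numbers, using the tensor power argument of Welch \cite{W}
(see also \cite{A}).

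Addario-Berry, Broutin, Devroye and Lugosi \cite{ABDL} gave upper and
lower bounds for combinatorial classes of alternatives through overlaps
and metric entropy. For ellipsoids, Wei and Wainwright \cite{WW} described
testing radii by Kolmogorov widths. We know of no earlier two-sided
estimate by packing numbers for arbitrary sets.

The second moment computation in Proposition~\ref{prop:hist} is of a
classical type \cite{IS}, and is close to the signed, order-one case of
\cite[Theorem 1]{ZW}. The new point in Theorem~\ref{thm:count} is the
optimization over the orthonormal family.

\section{The Correlation Functional and Spherical Codes}
In this section we prove Theorems~\ref{thm:codes} and~\ref{thm:examples}.
Moving each point to a finite $\varepsilon$-net of $T$ changes
$\kappa_\mu$ by at most $2\varepsilon$. Hence finitely supported measures
suffice in the definition of $\kappa(T)$. Also, expanding the exponential
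gives $\E\exp(|\ip t{t'}|/(2\kappa_\mu))\le2$, so
\begin{equation}\label{eq:tail}
\Pp(\ip t{t'}>u)\le2e^{-u/(2\kappa_\mu)}\qquad(u>0).
\end{equation}

\subsection{The lower bound}
\begin{proposition}\label{prop:lower}
We have $1/(2h(T))\le\vartheta(T)\le14\kappa(T)$.
\end{proposition}

\begin{proof}
\textbf{From a prior to a sequence.}
Let $\mu$ have finite support in $T$ and put $a=14\kappa_\mu$. Sample
$x_1,\dots,x_L$ independently from $\mu$. For $i<i'$, let $B_{ii'}$ be the
event that \eqref{eq:seq} fails for this pair, and give it the weight
$y_{ii'}=(1+|i-i'|)^{-3}$. By \eqref{eq:tail},
\[
\Pp(B_{ii'})\le2(1+|i-i'|)^{-7}\le y_{ii'}/8.
\]
The event $B_{ii'}$ is independent of the family of events that involve
neither $i$ nor $i'$. The remaining events have total weight at most
$4\sum_{k\ge2}k^{-3}<7/8$, so the product of $1-y$ over them exceeds
$1/8$. These are the hypotheses of the general Lov\'asz local lemma
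\cite[Lemma 5.1.1]{AS}. Thus, with positive probability, no $B_{ii'}$
occurs.

Since $L$ is arbitrary and the support is finite, a diagonal argument
gives an infinite sequence satisfying \eqref{eq:seq}. Taking the infimum
over $\mu$ yields $\vartheta(T)\le14\kappa(T)$.

\medskip
\textbf{A sequence rules out small covers.}
Suppose $2\vartheta(T)h(T)<1$. Then there are $a,H>0$ with $2aH<1$, a
sequence satisfying \eqref{eq:seq}, and a finite cover such that
$A_j=A(T_j,\rho_j)$ satisfies $\log(2jA_j)\le H\rho_j$ for all $j$.

If $i\ne i'$ lie in a block of $(2jA_j)^2$ consecutive integers, then
\[
\ip{x_i}{x_{i'}}\le2a\log(2jA_j)<\rho_j\le1.
\]
The points of the block are therefore distinct and form a $\rho_j$-code,
so at most $A_j$ of them lie in $T_j$. Hence $\{i:x_i\in T_j\}$ has upper
density at most $1/(4j^2)$. These finitely many sets cover $\mathbb N$,
which contradicts $\sum_j1/(4j^2)<1$.
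\end{proof}

\subsection{The upper bound}
We first show that a set on which a normalized homogeneous polynomial is
large contains no large code. Tensors carry the Frobenius norm.

\begin{lemma}\label{lem:welch}
Let $k\ge2$ be even, $0<\delta\le1$, and $F\in(\R^n)^{\otimes k}$ with
$\|F\|\le1$. Suppose that $\ip F{t^{\otimes k}}\ge\delta^{k/2}$ for all
$t$ in a set $S\subset S^{n-1}$. Then $A(S,\delta/2)\le3\delta^{-k-1}$.
\end{lemma}

\begin{proof}
Let $t,t'$ be independent and uniform on a $(\delta/2)$-code of size $m$
in $S$, and let $\xi=\ip t{t'}$. Then
$\E\xi^k=\|\E t^{\otimes k}\|^2\ge\delta^k$ and
$\E\xi^{k+1}=\|\E t^{\otimes(k+1)}\|^2\ge0$. Since $k+1$ is odd,
$|\xi|^{k+1}=2\xi_+^{k+1}-\xi^{k+1}$. By Jensen's inequality,
\[
\delta^{k+1}\le\E|\xi|^{k+1}\le2\E\xi_+^{k+1}
\le2\Big(\frac\delta2\Big)^{k+1}+\frac2m
\le\frac{\delta^{k+1}}4+\frac2m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:codes}]
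By Proposition~\ref{prop:lower} and $h\le h_1$, only the last inequality
remains. Write $\kappa=\kappa(T)$. For $j\ge1$ set $k_j=2^j$ and
$\delta_j=\kappa k_j/12$. Define
\[
\Phi(t)=\bigoplus_{j\ge1}(2\delta_j)^{-k_j/2}\,t^{\otimes k_j},
\]
an element of the Hilbert sum of the spaces $(\R^n)^{\otimes k_j}$. We
claim that every finitely supported $\mu$ on $T$ satisfies
\begin{equation}\label{eq:far}
\|\E\Phi(t)\|^2=\sum_j(2\delta_j)^{-k_j}\,\E\ip t{t'}^{k_j}\ge1.
\end{equation}
Otherwise $\|\ip t{t'}\|_{L^{k_j}}\le\kappa k_j/6$ for all $j$. Each
interval $[p,2p]$ with $p\ge1$ contains some $k_j$, so
$\|\ip t{t'}\|_{L^p}\le\kappa p/3$. As $p!\ge(p/e)^p$, this gives
$\kappa_\mu\le e\kappa/3<\kappa$, which is impossible.

Let $z$ be the point of least norm in the closed convex hull of $\Phi(T)$.
By \eqref{eq:far}, $\|z\|\ge1$. Moreover, $\ip z{\Phi(t)}\ge\|z\|^2$ for
all $t\in T$. Writing $z/\|z\|=(F_j)_{j\ge1}$, we obtain $\|F_j\|\le1$ and
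\[
\sum_j(2\delta_j)^{-k_j/2}\ip{F_j}{t^{\otimes k_j}}\ge1\qquad(t\in T).
\]
Since $\sum_j2^{-k_j/2}<1$, the sets
\[
T_j=\big\{t\in T:\ip{F_j}{t^{\otimes k_j}}\ge\delta_j^{k_j/2}\big\}
\]
cover $T$. The set $T_j$ is empty when $\delta_j>1$, so the cover is
finite. For nonempty $T_j$ take $\rho_j=\delta_j/2$. By
Lemma~\ref{lem:welch} and $\delta_j\ge\kappa/6$,
\begin{equation}\label{eq:piece}
\frac{\log(2jA(T_j,\rho_j))}{\rho_j}
\le\frac{24}{\kappa k_j}\Big(\log(6j)+(k_j+1)\log\frac6\kappa\Big)
\lesssim\frac{\log(e/\kappa)}\kappa.
\end{equation}
Deleting the empty pieces only lowers the indices, so this bounds $h(T)$.

An orthogonal map that preserves $T$ acts isometrically on each tensor
power and preserves $\Phi(T)$. It fixes $z$, because the point of least
norm is unique, and hence it preserves every $T_j$. If $T$ is transitive,
each nonempty $T_j$ therefore equals $T$, and \eqref{eq:piece} bounds
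$h_1(T)$.
\end{proof}

\subsection{Cubes and trees}
Below, vectors $e_\alpha$ with distinct indices $\alpha$ are orthonormal.

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
\textbf{(a)} Let $T$ and $T'$ consist, respectively, of the vectors
\[
\frac1{\sqrt q}\sum_{i=1}^qe_{(i,\omega_i)}\qquad\text{and}\qquad
\frac1{\sqrt q}\sum_{i=1}^qe_{(\omega_1,\dots,\omega_i)},
\qquad\omega\in\mathbb F_q^q.
\]
Translations of $\mathbb F_q^q$ permute the coordinates, so both sets are
transitive. In $T$, the number $q\ip t{t'}$ counts the positions where two
words agree. In $T'$, it is the length of their common prefix.

Let $k=\lceil q\rho\rceil$. In either set, the words of a $\rho$-code have
distinct prefixes of length $k$. On the other hand, the Reed--Solomon
code, formed by the value tables of the polynomials of degree less than
$k$, has $q^k$ words, and any two agree in at most $k-1$ positions. Thus
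\[
A(T,\rho)=A(T',\rho)=q^{\lceil q\rho\rceil}.
\]
Taking $\rho=1$ gives $h\lesssim q\log q$ for both sets. Conversely, in
any cover some piece $T_j$ contains at least a fraction $1/(2j^2)$ of the
words. By averaging, it contains at least this fraction of some translate
of the Reed--Solomon code at scale $\rho_j$. Hence
$(2jA(T_j,\rho_j))^2\ge q^{q\rho_j}$, and $h\ge\frac12q\log q$ for both
sets.

Every $t\in T$ has inner product $q^{-1/2}$ with the normalized all-ones
vector of $\R^{q^2}$. So $\kappa_\mu\ge\|\E t\|_2^2\ge1/q$ for all $\mu$.
For the uniform measure, $q\ip t{t'}$ is binomial with parameters
$(q,1/q)$, which gives $\kappa(T)\lesssim1/q$.

For the uniform measure on $T'$ we have $\Pp(q\ip t{t'}\ge k)\le q^{-k}$
for integers $k\ge0$. Thus $q\log q\,\ip t{t'}$ is stochastically
dominated by a standard exponential variable, and
$\kappa(T')\le1/(q\log q)$. Proposition~\ref{prop:lower} gives the
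matching lower bound.

\medskip
\textbf{(b)} Let $T=T_1\cup T_2$, where $T_1$ consists of $2^m$
orthonormal vectors and
\[
T_2=\big\{m^{-1/2}e_0+(1-1/m)^{1/2}e_i:\ 1\le i\le2^{m^2}\big\}.
\]
Since $A(T_1,1)=2^m$ and $A(T_2,1/m)=1$, we have $h(T)\lesssim m$, and so
$\kappa(T)\gtrsim1/m$. However, $A(T,\rho)\ge2^m$ for $\rho\le1/m$ and
$A(T,\rho)\ge2^{m^2}$ for $\rho>1/m$. Hence $h_1(T)\ge m^2\log2$.

\medskip
\textbf{(c)} Let $T$ and $T'$ consist, respectively, of the vectors
\[
\frac1{\sqrt m}\sum_{i=1}^m\omega_ie_i\qquad\text{and}\qquad
\frac1{\sqrt m}\sum_{i=1}^m\omega_ie_{(\omega_1,\dots,\omega_{i-1})},
\qquad\omega\in\{\pm1\}^m.
\]
Let $t$ be uniform on either set and let $v$ be a unit vector. Then
$\sqrt m\ip tv=\sum_i\omega_ic_i$, where $c_i$ depends only on the earlier
signs and $\sum_ic_i^2\le1$. The usual exponential supermartingale gives
$\Pp(\ip tv\ge a)\le e^{-ma^2/2}$ for $a>0$.

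Let $0<\varepsilon<1$ and $a=\sqrt{1-\varepsilon^2}$. A ball of radius
$\varepsilon$ meets the sphere inside a cap $\{t:\ip tv\ge a\}$. So at
least $\lceil e^{ma^2/2}\rceil\ge2$ balls are needed to cover either set.
The balls centered at the partial sums of length $\lceil ma^2\rceil$ do
cover. Both sets therefore satisfy
\[
\log N(\,\cdot\,,\varepsilon)\asymp1+m(1-\varepsilon^2).
\]
For $\varepsilon\ge1$ both covering numbers equal $1$. Both widths are of
order $\sqrt m$, by Sudakov's inequality and the cardinality $2^m$.

By \eqref{eq:range} and Khintchine's inequality,
$\kappa(T)\asymp1/\sqrt m$. In $T'$, the number $m|\ip t{t'}|$ is at most
one plus the length of the common prefix. This length has geometric tails
under the uniform measure, so $\kappa(T')\lesssim1/m$.
Proposition~\ref{prop:lower} gives the reverse bound, as
$h(T')\le\log(2|T'|)$.
\end{proof}

\section{Critical Radius: Coordinate Tests}
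We now prove Theorem~\ref{thm:count}. We first give conditions under which
each class of tests fails in a fixed orthonormal family $V$. We then
verify them for a single set $T$ and every $V$. Write $t_j=\ip t{v_j}$,
and let $|t|_{(1)}\ge\dots\ge|t|_{(N)}$ be the ordered absolute values.

\subsection{Histogram tests and visible points}
Define
\[
\|t\|_V^2=\max\bigg\{\frac1{\sqrt N}\sum_{j=1}^Nt_j^2,\quad
\max_{1\le\ell\le\sqrt N}\frac{|t|_{(\ell)}^2}{\log(eN/\ell^2)}\bigg\}.
\]

\begin{proposition}\label{prop:hist}
Fix $V$ and $r>0$.
\begin{enumerate}
\item[(i)] If $r\|t\|_V\ge C$ for all $t\in T$, then the multiscale count
test in $V$ succeeds at radius $r$.
\item[(ii)] If $r^2\|t\|_V^2\le1/10$ for some $t\in T$, then no histogram
test in $V$ succeeds at radius $r$.
\end{enumerate}
\end{proposition}

Thus, for every $T$, the count test is optimal among histogram tests up to
an absolute constant.

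\begin{proof}
(i) The count test succeeds if every $t\in T$ is {\em visible} at radius
$r$ \cite[proof of Theorem 4.4]{APV}. Visibility depends only on the
vector $(rt_j)_j$. By \cite[Corollary 4.7]{APV}, it holds if
$r^2|t|_{(\ell)}^2\ge C\log(eN/\ell^2)$ for some $\ell\le\sqrt N$. It also
holds if $r^2\sum_jt_j^2\ge C\sqrt N$, by \cite[Proposition 4.14]{APV}
applied to the normalized projection of $t$ onto the span of $V$.

(ii) Put $\theta_j=r|t|_{(j)}$ and $\eta=r^2\|t\|_V^2$. We have
$\sum_j\theta_j^2\le\eta\sqrt N$, and
$\theta_j^2\le\theta_{\lfloor\sqrt N\rfloor}^2\le3\eta$ for $j>\sqrt N$.
Moreover, for integers $k\ge1$,
\[
\sum_{\ell\le\sqrt N}\log^k\frac{eN}{\ell^2}
\le\int_0^{\sqrt{eN}}\log^k\frac{eN}{s^2}\,ds=\sqrt{eN}\,2^kk!.
\]
Consequently,
\begin{equation}\label{eq:powers}
\sum_j\theta_j^{2k}\le\sqrt N\,\eta^k\big(\sqrt e\,2^kk!+3^{k-1}\big)
\le\sqrt N\,(5\eta)^kk!.
\end{equation}
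Apply independent random signs and a uniform random permutation to
$\theta$, and use the result as the mean of a Gaussian vector in $\R^N$
with identity covariance. A histogram test has the same power against this
mixture as against $t$. The likelihood ratio $\Lambda$ of the mixture
satisfies
\[
\E_{H_0}\Lambda^2=\E_\pi\prod_i\cosh(\theta_i\theta_{\pi(i)}),
\]
where $\pi$ is a uniform permutation. The entries of a randomly permuted
vector are negatively associated \cite{JP}. In particular, the expected
product of nonnegative increasing functions of distinct entries is at most
the product of the expectations. Together with \eqref{eq:powers}, this
gives
\[
\log\E_{H_0}\Lambda^2
\le\frac1N\sum_{i,j}\big(\cosh(\theta_i\theta_j)-1\big)
=\frac1N\sum_{k\ge1}\frac{(\sum_j\theta_j^{2k})^2}{(2k)!}
\le\sum_{k\ge1}(5\eta)^{2k}\le\frac13.
\]
The total variation distance from the null is thus at most
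$\frac12(e^{1/3}-1)^{1/2}<0.8$, so the test does not succeed.
\end{proof}

\subsection{Additive tests}
The summands of an additive statistic need not have moments, so comparing
means and variances is not enough. We locate the scale at which the
statistic fluctuates and apply Lindeberg's replacement method there.

\begin{lemma}\label{lem:add}
There is an absolute constant $\varepsilon\in(0,1)$ with the following
property. Let $\theta$ be a random vector in $\R^N$ taking finitely many
values, and put $\beta_j=\E e^{3\theta_j^2}-1$. Suppose that
\[
\|\E\,\theta\theta^{\mathsf T}\|_{\rm op}\le\varepsilon^2
\qquad\text{and}\qquad\sum_j\beta_j^2\le\varepsilon^4.
\]
If $Z\sim\mathcal N(0,I_N)$ is independent of $\theta$, then for all Borel
$f_j:\R\to\R$ and all $\tau\in\R$,
\[
\Pp\Big(\sum_jf_j(Z_j+\theta_j)\ge\tau\Big)
\le\Pp\Big(\sum_jf_j(Z_j)\ge\tau\Big)+\frac12.
\]
\end{lemma}

\begin{proof}
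\textbf{The scale.}
Let $Y_j=f_j(Z_j)$ and $S=\sum_jY_j$. We may assume that $0$ is a median
of each $Y_j$. The function
\[
D(\lambda)=\sum_j\E\min\{1,Y_j^2/\lambda^2\}
\]
is continuous on $(0,\infty)$ and tends to $0$ at infinity. Esseen's
concentration inequality \cite{E} states that, for independent copies
$Y_j'$,
\[
\sup_a\Pp(a\le S\le a+\lambda)
\le C\Big(\sum_j\E\min\{1,(Y_j-Y_j')^2/\lambda^2\}\Big)^{-1/2}.
\]
Since $\Pp(|Y_j-Y_j'|\ge s)\ge\frac12\Pp(|Y_j|\ge s)$, the right side is
at most $C(2/D(\lambda))^{1/2}$. Fix an absolute constant $D_0$ with
$C(2/D_0)^{1/2}\le1/4$.

If $D$ takes the value $D_0$, choose $\lambda$ with $D(\lambda)=D_0$.
Otherwise $D<D_0$ everywhere, and we choose $\lambda$ so small that
$\Pp(\tau-\lambda<S<\tau)\le1/4$. Rescale the $f_j$ and $\tau$ so that
$\lambda=1$. In both cases, $W_j=\min\{1,Y_j^2\}$ satisfies
\begin{equation}\label{eq:scale}
\sum_j\E W_j\le D_0,\qquad\Pp(S>\tau-1)\le\Pp(S\ge\tau)+\tfrac14.
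\end{equation}
Take a smooth $\varphi:\R\to[0,1]$ that vanishes on $(-\infty,\tau-1]$,
equals $1$ on $[\tau,\infty)$, and has $|\varphi'|,|\varphi''|\le C$.

\medskip
\textbf{Replacement.}
Fix $\theta$. In this step, expectations refer to $Z$. Put
\[
R_j=e^{\theta_jZ_j-\theta_j^2/2}-1,\qquad
\bar Y_j=Y_j\mathbf 1_{\{|Y_j|\le1\}},\qquad\delta_j=\E\,\bar Y_jR_j.
\]
Every translate $g$ of $\varphi$ satisfies
\[
|g(Y_j)-g(0)-g'(0)\bar Y_j|\lesssim W_j,\qquad
|g'(Y_j)-g'(0)|\lesssim W_j^{1/2}.
\]
The density of $\mathcal N(\theta_j,1)$ relative to $\mathcal N(0,1)$ is
$1+R_j$, and $\E R_j=0$. Hence
\begin{align*}
\E g(f_j(Z_j+\theta_j))-\E g(Y_j)&=g'(0)\delta_j+O(\E W_j|R_j|),\\
\E g(Y_j+\delta_j)-\E g(Y_j)&=g'(0)\delta_j
+O\big(|\delta_j|(\E W_j)^{1/2}+\delta_j^2\big).
\end{align*}
Let $S_\theta=\sum_jf_j(Z_j+\theta_j)$. Replace its summands by
$Y_j+\delta_j$ one at a time, conditioning on the other summands, and then
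remove the shift $\sum_j\delta_j$. The terms $g'(0)\delta_j$ cancel, and
we get
\begin{equation}\label{eq:lind}
|\E\varphi(S_\theta)-\E\varphi(S)|\lesssim\sum_j\E W_j|R_j|
+\sum_j\big(|\delta_j|(\E W_j)^{1/2}+\delta_j^2\big)
+\Big|\sum_j\delta_j\Big|.
\end{equation}

\medskip
\textbf{Averaging over $\theta$.}
The norms below are taken with respect to $Z$. With $u=e^{\theta_j^2}$,
\[
\|R_j\|_4^4=u^6-4u^3+6u-3\le(u^3-1)^2,\qquad
\|R_j-\theta_jZ_j\|_2^2=u-1-\log u\le(u-1)^2.
\]
Thus $\E_\theta\|R_j\|_4^2\le\beta_j$ and
$\E_\theta\|R_j-\theta_jZ_j\|_2\le\beta_j$.

By H\"older's inequality and $0\le W_j\le1$, the first sum in
\eqref{eq:lind} has mean at most
\[
\sum_j(\E W_j)^{3/4}\beta_j^{1/2}
\le D_0^{3/4}\Big(\sum_j\beta_j^2\Big)^{1/4}\le D_0^{3/4}\varepsilon.
\]
Since $|\delta_j|\le(\E W_j)^{1/2}\|R_j\|_4$ and
$\beta_j\le\varepsilon^2$, the second sum has mean at most
$D_0(\varepsilon+\varepsilon^2)$. For the last term, let
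$a_j=\E\,\bar Y_jZ_j$. Then $\|a\|_2^2\le D_0$, and
\[
\E_\theta\Big|\sum_j\delta_j\Big|
\le\E_\theta|\ip a\theta|+\sum_j(\E W_j)^{1/2}\beta_j
\le D_0^{1/2}(\varepsilon+\varepsilon^2).
\]
For small $\varepsilon$, the left side of \eqref{eq:lind} therefore has
mean at most $1/4$. Now use
$\mathbf 1_{[\tau,\infty)}\le\varphi\le\mathbf 1_{(\tau-1,\infty)}$ and
\eqref{eq:scale}.
\end{proof}

\subsection{Application to mutually unbiased bases}
Orthonormal bases of $\R^d$ are {\em mutually unbiased} if vectors from
different bases have inner products $\pm d^{-1/2}$. When $d\ge4$ is a
power of $4$, Kerdock codes provide $d/2+1$ such bases \cite{CCKS}.

\begin{proposition}\label{prop:mub}
Let $4\le d\le n$, with $d$ a power of $4$. Let $T$ be the union of
$b=\lceil\sqrt d/\log d\rceil$ mutually unbiased bases of
$\R^d\subset\R^n$. Then $r_{\rm hist}(T)\gtrsim d^{1/4}$ and
$r_{\rm add}(T)\gtrsim d^{1/4}$.
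\end{proposition}

\begin{proof}
The bases exist because $b\le\sqrt d\le d/2$. Fix any orthonormal family
$V\subset\R^n$. Let $\alpha_j\le1$ be the squared norm of the projection
of $v_j$ onto $\R^d$. Then $\sum_j\alpha_j\le\lambda d$, where
$\lambda=\min\{1,N/d\}$. Call a coefficient $t_j$ {\em large} if
$t_j^2\ge2/\sqrt d$.

Fix $j$. Let $S$ be the set of $t\in T$ for which $t_j$ is large, and put
$Q=\sum_{t\in S}t_j^2$. Then $|S|/\sqrt d\le Q/2$. The Gram matrix of $S$
has operator norm at most $1+|S|/\sqrt d$. Hence $Q\le(1+Q/2)\alpha_j$,
and so $Q\le2\alpha_j$. Since $T$ is a union of orthonormal bases, a
uniform $t\in T$ satisfies
\begin{equation}\label{eq:means}
\E t_j^2=\frac{\alpha_j}d,\qquad
\E\,t_j^2\mathbf 1_{\{t_j\text{ large}\}}\le\frac{2\alpha_j}{bd}.
\end{equation}
By Markov's inequality, at least half of the points of $T$ satisfy
\begin{equation}\label{eq:good}
\sum_jt_j^2\le4\lambda\qquad\text{and}\qquad
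\sum_{j:\,t_j\text{ large}}t_j^2\le\frac{8\lambda}b
\le\frac{8\lambda\log d}{\sqrt d}.
\end{equation}
Let $T_V$ be the set of these points.

\medskip
\textbf{Histogram tests.}
Take $t\in T_V$. As $\lambda\le\sqrt{N/d}$, we have
$N^{-1/2}\sum_jt_j^2\le4/\sqrt d$. Since $\log(ex)/x$ decreases on
$[1,\infty)$, we also have $\lambda\log d\le\log(eN)$. For
$\ell\le\sqrt N$,
\[
\log(eN)\le(1+2\log\ell)\log(eN/\ell^2)\le2\ell\log(eN/\ell^2).
\]
Therefore \eqref{eq:good} gives
\[
|t|_{(\ell)}^2
\le\max\Big\{\frac2{\sqrt d},\frac{8\log(eN)}{\ell\sqrt d}\Big\}
\le\frac{16}{\sqrt d}\log\frac{eN}{\ell^2}.
\]
Thus $\|t\|_V^2\le16/\sqrt d$. By Proposition~\ref{prop:hist}(ii), no
histogram test in $V$ succeeds when $r^2\le\sqrt d/160$.

\medskip
\textbf{Additive tests.}
Let $r^2=c\sqrt d$ with $0<c\le1/96$. Let $\theta_j=-rt_j$, where $t$ is
uniform on $T_V$. The average of a nonnegative function over $T_V$ is at
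most twice its average over $T$. Hence
$\|\E\,\theta\theta^{\mathsf T}\|_{\rm op}\le2r^2/d\le c$.

If $t_j$ is not large, then $e^{3\theta_j^2}\le e^{6c}\le2$. If it is
large, then $e^{3\theta_j^2}\le d^{24c}\le d^{1/4}$ by \eqref{eq:good}.
Using $e^s-1\le se^s$, \eqref{eq:means} and $d^{1/4}\le2b$, we get
\[
\beta_j\le6r^2\Big(\frac{2\alpha_j}d+d^{1/4}\,\frac{2\alpha_j}{bd}\Big)
\le\frac{36c\,\alpha_j}{\sqrt d}.
\]
As $\sum_j\alpha_j^2\le d$, this gives $\sum_j\beta_j^2\le(36c)^2$. So
Lemma~\ref{lem:add} applies whenever $c$ is below an absolute constant. An
additive test of level $0.1$ then has average power at most $0.6$ on
$T_V$, and it does not succeed.
\end{proof}

\subsection{The matching upper bound}
It remains to find a good orthonormal family for an arbitrary finite set.

\begin{lemma}\label{lem:greedy}
Let $T\subset S^{n-1}$ have at most $M$ points, and let $s\ge1$ be an
integer. There is an orthonormal family of size $N\le12M/s+s$ such that
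every $t\in T$ satisfies
\begin{equation}\label{eq:served}
\sum_jt_j^2\ge\frac12\qquad\text{or}\qquad\max_jt_j^2\ge\frac1{4s}.
\end{equation}
\end{lemma}

\begin{proof}
Start from the empty family. Property \eqref{eq:served} is preserved when
vectors are added. Suppose it fails for at least $s$ points. Choose $s$ of
them, and let $u_1,\dots,u_s$ be their projections onto the orthogonal
complement of the current family. Then $\|u_i\|_2^2>1/2$.

Let $v$ be uniform on the unit sphere of the span of the $u_i$. We have
\[
\E\ip{u_i}v^2\ge\frac1{2s},\qquad
\E\ip{u_i}v^4\le3\big(\E\ip{u_i}v^2\big)^2.
\]
By the Paley--Zygmund inequality, $\ip{u_i}v^2\ge1/(4s)$ with probability
at least $1/12$. Adding a suitable $v$ to the family therefore establishes
\eqref{eq:served} for at least $s/12$ new points.

After at most $12M/s$ steps, fewer than $s$ points remain. At most $s$
further vectors bring them into the span of the family.
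\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
\textbf{Upper bound.}
Take the family from Lemma~\ref{lem:greedy}. Set
\[
\tau=N+7\sqrt N,\qquad a=\sqrt{2\log(20N)},\qquad
f(x)=x^2+\tau\mathbf 1_{\{|x|\ge a\}},
\]
and reject when $\sum_jf(\ip X{v_j})\ge\tau$. This is both an additive
test and a histogram test. It rejects exactly when
$\sum_j\ip X{v_j}^2\ge\tau$ or $\max_j|\ip X{v_j}|\ge a$. Its level is at
most $2/49+1/20<0.1$.

Under the alternative, $\sum_j\ip X{v_j}^2$ has mean $N+y$ and variance
$2N+4y$, where $y=r^2\sum_jt_j^2$. By Chebyshev's inequality, the power is
at least $0.9$ if $y\ge C\sqrt N$. It is also at least $0.9$ if
$r\max_j|t_j|\ge a+2$. By \eqref{eq:served}, the test succeeds once
\[
r^2\ge C\big(\sqrt N+s\log(eN)\big).
\]
By Proposition~\ref{prop:hist}(i), so does the multiscale count test.

Choose $s=\lceil(M/\log^2M)^{1/3}\rceil$. Then
$N\lesssim(M\log M)^{2/3}$, and the right side is $O((M\log M)^{1/3})$.
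With a full basis of $\R^n$ instead, both tests succeed once
$r^2\ge C\sqrt n$.

\medskip
\textbf{Lower bound.}
Let $R=\min\{n,(M\log M)^{2/3}\}$. If $R$ is below an absolute constant,
take $T$ to be a single point, for which $r(T)\gtrsim1$. Otherwise let $d$
be the largest power of $4$ not exceeding $R/4$, and put
$d_0=(M\log M)^{2/3}/4$. The function $x^{3/2}/\log x$ increases for
$x\ge2$, so the set in Proposition~\ref{prop:mub} has at most
\[
\frac{2d^{3/2}}{\log d}\le\frac{2d_0^{3/2}}{\log d_0}
=\frac{M\log M}{4\log d_0}\le M
\]
points. For this set, both radii are $\gtrsim d^{1/4}\gtrsim R^{1/4}$.
\end{proof}

\begin{remark}[Open problem]
Theorem~\ref{thm:count} concerns tests built on one orthonormal family.
The statistic $\max_{t\in T}|\ip Xt|$ combines $M$ families, each
consisting of one vector, and succeeds at radius $O(\sqrt{\log M})$. We do
not know the worst-case radius for tests that may combine the histograms
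of $k$ families when $1\ll k\ll M$.
\end{remark}

\end{document}
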